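\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bP}{\bar\Pi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Which Coarse Spaces Evade Saddle Points:\\ A Phase Retrieval Criterion for Simba and Random Subspace Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods are usually protected from saddle points by adding noise. Simba, a bilevel method of Tsipinakis and Parpas designed for fast saddle evasion, adds none, but it restricts each gradient to a random coarse space. We ask for which laws of the restriction operator $R$ this randomness is enough. We show that these are exactly the laws that do phase retrieval, that is, those for which the lengths $\|Rx\|$ determine $x$ up to sign. For any such law and any moderate constant step size, Simba without momentum almost surely avoids strict saddles from every non-critical starting point. It also reaches an $\epsilon$-second-order stationary point in $O(\epsilon^{-2}\log^4(1/\epsilon))$ expected iterations. For every other law it can converge to a strict saddle, and it can need $\exp(c\epsilon^{-1/4})$ iterations from an open set of starting points. Coordinate sampling, random sign sketches and all layerwise schemes are on the slow side. A fixed list of $2n-1$ generic subspaces of $\R^n$ is on the fast side, and for lines no shorter list is.
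\end{abstract}

\section{Introduction}

Consider the unconstrained problem
\[
\min_{x\in\R^n} f(x),\qquad n\ge2,
\]
where $f$ is smooth and non-convex. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. When the Hessian is $\rho$-Lipschitz, $x$ is an \emph{$\epsilon$-second-order stationary point} if
\[
\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lmin(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.
\]

Simba \cite{simba} draws a restriction operator $R_k\in\R^{n_\ell\times n}$ at each iteration, preconditions the restricted gradient, and prolongs the result with $R_k^T$. Its authors report fast escape from saddles in experiments and prove a linear rate for strongly convex functions. Their analysis admits general operators, and their implementation samples coordinates because this is cheap. One may hope that the random coarse space does the work of the perturbations used by other methods. There are two obstacles.

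\textbf{Obstacle I: The randomness fades near a saddle.}
The random part of the step is proportional to the gradient. An unsuccessful attempt to escape can shrink the gradient, and the next attempt is then weaker. Arguments that need a lower bound on the noise do not apply.

\textbf{Obstacle II: The randomness may miss the way out.}
Every step from $x$ lies in the span of the vectors $R^TR\nabla f(x)$. A coarse step can be very effective at decreasing $f$ while this span is orthogonal to the direction of negative curvature.

We show that the second obstacle is the only real one, and that its absence is a condition well known in signal recovery. The method we study is Algorithm~\ref{alg}. It is the momentum-free form of Simba with exact gradients, which is also the form analyzed in \cite{simba}.

\begin{algorithm}[h]
\caption{Simba without momentum, for a vector of parameters}\label{alg}
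\begin{algorithmic}
\Require step size $t>0$, eigenvalue floor $m>0$, initial point $x_0$, law of $R$
\For{$k=0,1,\dots$}
\State Draw an independent copy $R_k$ of $R$ and set $g_k=\nabla f(x_k)$
\State $x_{k+1}=x_k-t\,R_k^TR_kg_k/\max\{\|R_kg_k\|,\sqrt m\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

The closest works concern randomized coordinate descent. Chen, Li and Lu \cite{cll23} prove avoidance of strict saddles from every other starting point. They need random step sizes and an assumption on the Hessians at the saddles, which excludes certain block diagonal matrices. Chen, Li and Li \cite{cll25} remove both requirements, for almost every starting point and non-degenerate saddles. Both results are asymptotic. We determine the sampling laws for which every non-critical starting point and every strict saddle can be allowed, and we obtain a rate. We also show that coordinate sampling has no polynomial rate. General random subspace methods have a well developed first-order theory \cite{kozak}, in which sketches are compared through the constants in the rates.

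Gradient descent avoids strict saddles from almost every point \cite{lee}, but a chain of saddles can delay it exponentially \cite{du}, even in the plane \cite{zuo}. Our lower bound adapts this chaining idea. Noise with a lower bound in the unstable directions forces escape \cite{pemantle,daneshmand}, and perturbed gradient descent needs $\tilde O(\epsilon^{-2})$ iterations \cite{jin}. From \cite{jin} we borrow the comparison of two coupled runs and the observation that a run which travels far must decrease $f$. For random directions and function values, Ren, Tang and Li \cite{ren} obtain $\tilde O(n\epsilon^{-5/2})$ by adding an isotropic perturbation at every step. Our bound needs no perturbation and has a better exponent in $\epsilon$, but it uses exact restricted gradients and has a worse dependence on $n$.

Phase retrieval from projections is studied in \cite{bce,cahill,edidin}, and its stability in \cite{em}. We are not aware of an earlier use of it as a condition on the search subspaces of an optimization method.

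\subsection{Contributions}

The main contribution is a classification of the laws of $R$. Phase retrieval is necessary and sufficient for avoiding strict saddles from every non-critical point (Theorem~\ref{thm:avoid}). When it holds, the expected number of iterations has the same exponent in $\epsilon$ as for perturbed gradient descent (Theorem~\ref{thm:fast}). The law may have finite support and no symmetry, and the hyper-parameters do not depend on $\epsilon$. When it fails, the worst-case number of iterations is exponential in a power of $1/\epsilon$, whatever the values of $t$ and $m$ (Theorem~\ref{thm:slow}).

The same proofs apply to plain random subspace descent, $x_{k+1}=x_k-\alpha R_k^TR_kg_k$. Section~\ref{sec:ex} applies the criterion to common operators.

\section{Description of the Algorithm}

We first recall the notion from frame theory that we need, and then derive Algorithm~\ref{alg}. Norms are Euclidean for vectors and spectral for matrices. We write
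\[
\Pi:=R^TR,\qquad \Pi_k:=R_k^TR_k,\qquad \bP:=\E\Pi .
\]

\subsection{Background Knowledge - Phase Retrieval}

\begin{definition}
A bounded random matrix $R$ \emph{does phase retrieval} if, for all $x,y\in\R^n$, the almost sure equality $\|Rx\|=\|Ry\|$ implies $x=\pm y$. Its \emph{stability constant} is
\[
\sigma:=\min_{\|u\|=\|v\|=1}\E\,|\langle u,\Pi v\rangle| .
\]
\end{definition}

Since $\|Rx\|^2-\|Ry\|^2=\langle x-y,\Pi(x+y)\rangle$, phase retrieval is equivalent to $\sigma>0$. For projections this is the criterion of \cite[Theorem 1.1]{edidin}. Taking $u=v$ gives $\bP\succeq\sigma I$. Thus the case $u=v$ says that the coarse spaces see every gradient, which is all that first-order convergence requires. The general case says that every gradient can be turned towards every direction.

\subsection{Simba}

For a vector of parameters with gradient $g$, the coarse preconditioner of \cite{simba} is built from the rank-one matrix $(Rg)(Rg)^T$. After the eigenvalues are truncated and raised to the floor $m$, the inverse square root maps $Rg$ to $Rg/\max\{\|Rg\|,\sqrt m\}$. This gives Algorithm~\ref{alg}. We put
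\[
\alpha:=t/\sqrt m .
\]
Whenever $\|g_k\|\le\sqrt m$, the step is $x_{k+1}=x_k-\alpha\Pi_kg_k$.

\section{Convergence Analysis}

We prove three results: \textbf{(a)} a characterization of saddle avoidance, \textbf{(b)} a rate when $\sigma>0$, and \textbf{(c)} a lower bound when $\sigma=0$. The assumptions are as follows.

\begin{assumption}\label{ass:f}
The function $f$ is twice continuously differentiable, and
\begin{enumerate}
\item $\|\nabla^2f(x)\|\le L$ for all $x$;
\item $\nabla^2f$ is $\rho$-Lipschitz and $f(x_0)-\inf f\le\Delta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:R}
$\|R\|\le1$ almost surely, and $\bP\succ0$.
\end{assumption}

Assumption~\ref{ass:R} is in force throughout. Its first part is a normalization. Without its second part, the method would stop at any point whose gradient lies in $\ker\bP$. We denote by $\tau_\epsilon$ the first $k$ for which $x_k$ is an $\epsilon$-second-order stationary point.

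The positive results assume $\alpha L\le1/2$. Replacing $f$ by $\alpha f$ and $m$ by $t^2$ leaves the iterates unchanged, so in their proofs we may take
\begin{equation}\label{eq:norm}
\alpha=1,\qquad \|\nabla^2f\|\le\tfrac12 .
\end{equation}
The step is then $-s_k\Pi_kg_k$, where $s_k=\min\{1,t/\|R_kg_k\|\}$. Hence
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le\|g_k\|,\qquad \tfrac12\|g_k\|\le\|g_{k+1}\|\le\tfrac32\|g_k\| .
\end{equation}
In particular, a non-zero gradient never becomes zero. The quadratic upper bound on $f$ gives $f(x_k)-f(x_{k+1})\ge\frac12s_k\|R_kg_k\|^2\ge\frac12\|x_{k+1}-x_k\|^2$. Taking expectations in the first inequality, and applying Cauchy--Schwarz to the second, we get
\begin{align}
\E[f(x_k)-f(x_{k+1})\mid x_k]&\ge\tfrac\sigma2\min\{\|g_k\|,t\}^2,\label{eq:descent}\\
f(x_0)-f(x_k)&\ge\|x_k-x_0\|^2/(2k).\label{eq:local}
\end{align}

\subsection{Avoidance of strict saddles}

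The first lemma shows that, near a saddle, the logarithm of the gradient norm drifts upwards whatever the direction of the gradient. The passage from a stationary measure to an invariant subspace in its proof is due to Furstenberg and Kifer \cite{fk}.

\begin{lemma}\label{lem:strong}
Assume \eqref{eq:norm} and $\sigma>0$, and let $0<\mu_0\le1/2$. There are an integer $T_0\ge1$ and a number $\eta_0>0$, depending only on $\mu_0$ and the law of $R$, with the following property. Let $H$ be symmetric with $\|H\|\le1/2$ and $\lmin(H)\le-\mu_0$. Suppose that $0<2^{T_0}\|g_0\|\le t$, and that $\|\nabla^2f-H\|\le\eta_0$ on the ball of radius $2^{T_0}\|g_0\|$ about $x_0$. Then
\[
\E\log(\|g_{T_0}\|/\|g_0\|)\ge2 .
\]
\end{lemma}

\begin{proof}
Put $J_k^H:=(I-H\Pi_{k-1})\cdots(I-H\Pi_0)$. Every factor has its singular values in $[1/2,3/2]$. We claim that for some $T_0$,
\begin{equation}\label{eq:linear}
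\E\log\|J^H_{T_0}g\|\ge3\quad\text{for all unit $g$ and all $H$ as in the statement.}
\end{equation}

Suppose instead that for each $T$ some pair $(H^{(T)},g^{(T)})$ violates this inequality. The directions of the vectors $J_k^Hg$ form a Markov chain on the unit sphere, whose kernel is weakly continuous jointly in $H$ and the state. Let $\pi_T$ be the average of the laws of its first $T$ states for the pair $(H^{(T)},g^{(T)})$. With $\varphi_H(g):=\E\log\|(I-H\Pi)g\|$, we have $\int\varphi_{H^{(T)}}\,d\pi_T<3/T$. Along a subsequence, $H^{(T)}\to H$ and $\pi_T\to\pi$, where $\pi$ is stationary for $H$ and $\int\varphi_H\,d\pi\le0$. Passing to an ergodic component, we may take $\pi$ ergodic.

Now $\log\|J_k^Hg\|$ is the sum of $\varphi_H$ along the chain plus a martingale with bounded increments. By the ergodic theorem, the linear subspace
\[
W:=\Big\{g:\ \limsup_k\tfrac1k\log\|J_k^Hg\|\le0\ \text{ almost surely}\Big\}
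\]
contains a unit vector $g$. Conditioning on $\Pi_0$ shows that $(I-H\Pi)g\in W$ almost surely, and so $H\Pi g\in W$ almost surely. If $w\perp W$, then $\langle Hw,\Pi g\rangle=0$ almost surely, and $\sigma>0$ forces $Hw=0$. Therefore $W$ contains the range of $H$.

Let $v$ be an eigenvector of $H$ with a negative eigenvalue. The vectors $z_k:=J_k^Hv$ stay in the range of $H$. Put $q_k:=-z_k^TH^+z_k$, where $H^+$ is the pseudoinverse. Then $q_0>0$, $q_k\le\|H^+\|\|z_k\|^2$, and
\[
q_{k+1}=q_k+2z_k^T\Pi_kz_k-(\Pi_kz_k)^TH\Pi_kz_k\ge q_k+\|R_kz_k\|^2\ge q_k\Big(1+\frac{\|R_kz_k\|^2}{\|H^+\|\|z_k\|^2}\Big).
\]
The last fraction lies in $[0,1]$ and has conditional mean at least $\sigma/\|H^+\|$. By the law of large numbers for martingales, $q_k$ grows exponentially almost surely, and so does $\|z_k\|$. This contradicts $v\in W$ and proves \eqref{eq:linear}.

Set $\eta_0:=1/(2T_03^{T_0})$. By \eqref{eq:step}, the first $T_0$ steps stay in the given ball and have $s_k=1$. Thus $g_{k+1}=(I-H_k\Pi_k)g_k$, where $H_k$ is the average Hessian on $[x_k,x_{k+1}]$ and $\|H_k-H\|\le\eta_0$. Telescoping gives
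\[
\|g_{T_0}-J^H_{T_0}g_0\|\le T_0\eta_0(3/2)^{T_0}\|g_0\|\le\tfrac12\|J^H_{T_0}g_0\| .
\]
The lemma follows because $3-\log2\ge2$.
\end{proof}

\begin{theorem}\label{thm:avoid}
The following are equivalent.
\begin{enumerate}
\item[(i)] $R$ does phase retrieval.
\item[(ii)] For every $f$ satisfying part 1 of Assumption~\ref{ass:f}, all $t,m$ with $\alpha L\le1/2$, and every $x_0$ with $\nabla f(x_0)\ne0$, Algorithm~\ref{alg} converges to a strict saddle with probability zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and \eqref{eq:norm}. By continuity, each strict saddle $x^*$ has a bounded open neighbourhood $N$ such that Lemma~\ref{lem:strong}, with $H=\nabla^2f(x^*)$, applies at every non-critical point of $N$. The sequence $(\log\|g_{jT_0}\|)_j$ has bounded increments, whose conditional mean is at least $2$ whenever $x_{jT_0}\in N$. On the event that the iterates eventually remain in $N$, it therefore tends to $+\infty$ almost surely. Since $\nabla f$ is bounded on $N$, this event is null. Countably many such neighbourhoods cover all strict saddles, which proves (ii).

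Suppose that (i) fails. Then there are non-zero $u,v$ with $\langle u,\Pi v\rangle=0$ almost surely. Rescale them so that $\|u\|,\|v\|\le1$ and $\E\|Ru\|^2=\E\|Rv\|^2=:p>0$. The matrix $U:=[u\ v]$ satisfies $U^T\bP U=pI$, so it has rank two. Given $F:\R^2\to\R$ and $\kappa>0$, put
\begin{equation}\label{eq:lift}
f(x):=\kappa F(\xi),\qquad \xi:=U^Tx .
\end{equation}
The matrix $U^T\Pi U$ is diagonal. Hence, as long as $\|g_k\|\le\sqrt m$,
\begin{equation}\label{eq:plane}
\xi_{k+1}=\xi_k-\alpha\kappa\operatorname{diag}\big(\|R_ku\|^2,\|R_kv\|^2\big)\nabla F(\xi_k).
\end{equation}
We also have
\begin{equation}\label{eq:transfer}
\|\nabla f\|\ge\kappa\sqrt p\,\|\nabla F\|,\qquad \lmin(\nabla^2F)\le-1\ \Longrightarrow\ \lmin(\nabla^2f)\le-\kappa p .
\end{equation}
The first bound holds because $U^TU\succeq pI$. For the second, given a unit $y\in\R^2$, test $\nabla^2f$ on $w=\bP Uy/p$, which has $U^Tw=y$ and $\|w\|^2\le1/p$.

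Take $F(s,z)=\cos z-\cos s$ and $\xi_0=(1,0)$, with $\kappa$ small. By \eqref{eq:plane}, the second coordinate stays zero, and the first stays in $(0,1]$ with expectation at most $(1-\alpha\kappa p/2)^k$. So $\sum_k\|g_k\|<\infty$ almost surely, and $x_k$ converges to a point with $\xi=0$. By \eqref{eq:transfer}, this point is a strict saddle.
\end{proof}

The saddles in (ii) may be degenerate and need not be isolated. Momentum does not repair the counterexample: the moving average of the gradients remains a multiple of $u$, so the second coordinate stays zero.

\subsection{Fast evasion}

Lemma~\ref{lem:strong} rests on compactness and gives no rate as the negative curvature tends to zero. We treat weak curvature by a separate argument. Assume $\rho\ge1/(\alpha t)$, which can be arranged by enlarging $\rho$. Passing to the function $y\mapsto\alpha^3\rho^2f(y/(\alpha\rho))$ and the iterates $\alpha\rho x_k$, we may take
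\begin{equation}\label{eq:norm2}
\alpha=1,\qquad\|\nabla^2f\|\le\tfrac12,\qquad\rho=1,\qquad t\ge1 .
\end{equation}
This rescaling multiplies gradients and $\epsilon$ by $\alpha^2\rho$, and $\Delta$ by $\alpha^3\rho^2$.

Let $\sigma>0$, and set
\[
\theta:=\sigma^3/800,\qquad\mu_0:=(\sigma\theta/1024)^2 .
\]
Let $H:=\nabla^2f(x_0)$ and suppose that $\mu:=-\lmin(H)\in(0,\mu_0]$. Define
\[
\nu:=\max_{\delta\ne0}\frac{-\delta^TH\delta}{\delta^T\bP^{-1}\delta},\qquad a:=1+\nu,\qquad\Lambda:=\frac{32}\theta\log\frac1\mu,\qquad\eta:=\frac{\sigma^2}{128\Lambda},\qquad T:=\Big\lceil\frac\Lambda{\log a}\Big\rceil .
\]
From $\sigma I\preceq\bP\preceq I$ and $\log(1/\mu)\le\mu^{-1/2}$ we obtain
\begin{equation}\label{eq:params}
\mu^2\le\sigma\mu\le\nu\le\mu,\qquad\mu\Lambda\le\frac\sigma{32},\qquad T+1\le\frac{2\Lambda}\nu,\qquad\eta\nu\ge\frac{\sigma^2\mu^2}4\ge12\mu^4 .
\end{equation}

The next lemma deals with Obstacle I. With probability at least $\theta$, the iterates travel far \emph{before} the gradient loses more than a polynomial factor.

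\begin{lemma}\label{lem:weak}
Assume \eqref{eq:norm2}, $0<\mu\le\mu_0$ and $0<\|g_0\|\le\mu^2$. Let
\[
d:=\min\{\eta\nu,\ \sigma e^\Lambda\|g_0\|/16\}.
\]
Let $S$ be the first $k$ such that $\|x_k-x_0\|>d$, or $\|g_k\|<6\mu^4\|g_0\|$, or $k=T+1$. Then
\[
\Prob(\|x_S-x_0\|>d)\ge\theta .
\]
\end{lemma}

\begin{proof}
\emph{Coupling.} We compare two runs from $x_0$, one of which takes an extra initial step. The run $X$ starts at time $0$ and uses $\Pi_0,\Pi_1,\dots$. The run $Y$ starts at time $-1$ and uses $\Pi_{-1},\Pi_0,\Pi_1,\dots$. We freeze each run as soon as its gradient norm is below $6\mu^4\|g_0\|$. Let $S'$ be the first $k\ge0$ at which $X_k$ or $Y_k$ is outside the closed ball of radius $d$ about $x_0$. Then $\Prob(S'\le T)\le2\Prob(\|x_S-x_0\|>d)$, so it suffices to prove $\Prob(S'\le T)\ge2\theta$.

In the ball we have $\|\nabla f\|\le\mu^2+d/2\le t$, so all steps taken there have $s_k=1$. For $k\le S'$ put $\delta_k:=(Y_k-X_k)/\|g_0\|$. Then $\delta_0=-\Pi_{-1}g_0/\|g_0\|$, and for $k<S'$,
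\begin{equation}\label{eq:delta}
\delta_{k+1}=\delta_k-\Pi_k(H\delta_k+e_k),\qquad\|e_k\|\le d\|\delta_k\|+12\mu^4\le\eta\nu(\|\delta_k\|+1).
\end{equation}
The two error terms come from the variation of the Hessian and from freezing. The vector $e_k$ is determined before $\Pi_k$ is drawn. For $k\ge S'$ we continue $\delta_k$ by \eqref{eq:delta} with $e_k=0$.

\emph{Second moment.} Let $V(\delta):=\delta^T\bP^{-1}\delta+\sigma^{-1}\delta^TH\delta$. Since $\mu\le\sigma/2$,
\[
\tfrac12\|\delta\|^2\le V(\delta)\le2\sigma^{-1}\|\delta\|^2,\qquad(\|\delta\|+1)^2\le4(V(\delta)+1).
\]
Fix $\delta$ and $e$, and write $h=H\delta+e$ and $\delta'=\delta-\Pi h$. Using $\Pi^2\preceq\Pi$ and $2e^T\Pi h\le\frac12h^T\Pi h+2\|e\|^2$, we find
\begin{align*}
\E\,\delta'^T\bP^{-1}\delta'&\le\delta^T\bP^{-1}\delta-2\delta^Th+\sigma^{-1}h^T\bP h,\\
\E\,\delta'^TH\delta'&\le\delta^TH\delta-h^T\bP h+2\|e\|^2 .
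\end{align*}
The terms in $h^T\bP h$ cancel in $V$, and so
\[
\E V(\delta')\le V(\delta)-2\delta^TH\delta+2\|\delta\|\|e\|+2\sigma^{-1}\|e\|^2 .
\]
The definition of $\nu$ gives $-\delta^TH\delta\le\nu(V(\delta)-\sigma^{-1}\delta^TH\delta)$, whence $-\delta^TH\delta\le\nu(1+2\nu/\sigma)V(\delta)$. Under \eqref{eq:delta}, the two terms containing $e$ sum to at most $4\eta\nu(\|\delta\|+1)^2\le16\eta\nu(V(\delta)+1)$. Therefore
\[
\E[V(\delta_{k+1})+1]\le a^2\exp(4\nu^2/\sigma+16\eta\nu)\,\E[V(\delta_k)+1].
\]
By \eqref{eq:params}, $T(4\nu^2/\sigma+16\eta\nu)\le1/2$. As $V(\delta_0)+1\le3/\sigma$, we conclude that
\begin{equation}\label{eq:second}
\E(\|\delta_k\|+1)^2\le25a^{2k}/\sigma,\qquad0\le k\le T .
\end{equation}

\emph{First moment.} The matrix $H\bP$ is similar to $\bP^{1/2}H\bP^{1/2}$, so there is a unit vector $w$ with $H\bP w=-\nu w$. Put $y_k:=\operatorname{sign}(\langle w,\delta_0\rangle)\langle w,\delta_k\rangle$. The definition of $\sigma$ gives $\E y_0\ge\sigma$. By \eqref{eq:delta} and \eqref{eq:second},
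\[
\E y_{k+1}\ge a\,\E y_k-\E\|e_k\|\ge a\,\E y_k-5\eta\nu a^k/\sqrt\sigma .
\]
Thus $a^{-T}\E y_T\ge\sigma-10\eta\Lambda/\sqrt\sigma\ge\sigma/2$. Cauchy--Schwarz and \eqref{eq:second} now yield
\[
\Prob(y_T\ge\sigma a^T/4)\ge\frac{(\sigma/4)^2}{25/\sigma}=2\theta .
\]
On the event $S'>T$ we have $\|\delta_T\|\le2d/\|g_0\|\le\sigma e^\Lambda/8<\sigma a^T/4$. Hence $\Prob(S'\le T)\ge2\theta$.
\end{proof}

\begin{theorem}\label{thm:fast}
Suppose that $R$ does phase retrieval. There is a constant $C$, depending only on the law of $R$, such that the following holds. Let Assumption~\ref{ass:f} hold with $\alpha L\le1/2$ and $\rho\ge1/(\alpha t)$, and let $\nabla f(x_0)\ne0$. Then for all $0<\epsilon\le1/(\alpha^2\rho)$,
\[
\E\tau_\epsilon\le\frac{C\Delta}{\alpha\epsilon^2}\log^4\frac{e}{\alpha^2\rho\epsilon}+\frac{C}{\alpha\sqrt{\rho\epsilon}}\log_+\frac1{\alpha^2\rho\|\nabla f(x_0)\|}.
\]
If moreover $\alpha L\le\mu_0$, then $C$ can be taken to be a universal polynomial in $1/\sigma$.
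\end{theorem}

\begin{proof}
Assume \eqref{eq:norm2} and put $\gamma:=\sqrt\epsilon\le1$. Define
\[
\bar\mu(x):=\max\{\gamma,-\lmin(\nabla^2f(x))\},\qquad\psi(x):=\log_+\frac{\bar\mu(x)^2}{6\|\nabla f(x)\|}.
\]
The function $\bar\mu$ is $1$-Lipschitz and at most $1$. We use the potential
\[
\Psi:=A\,(f-\inf f)+B\psi,\qquad B:=\frac{C_1}\gamma,\qquad A:=\frac{C_2B}{\gamma^3}\log^4\frac e\gamma,
\]
where first $C_1$ and then $C_2$ are chosen large in terms of the law of $R$.

From any non-critical $x_0$ that is not $\epsilon$-second-order stationary, we construct a bounded stopping time $N\ge1$ with
\begin{equation}\label{eq:drift}
\E[\Psi(x_N)+N]\le\Psi(x_0).
\end{equation}
Recall that $f(x_k)$ never increases. Take $T_0,\eta_0$ from Lemma~\ref{lem:strong} for our $\mu_0$, and put $c_0:=2^{-T_0}\min\{\eta_0,\mu_0^2/24\}$.

\emph{Case 1: $\|g_0\|>\bar\mu(x_0)^2$.} Take $N=1$. We have $\bar\mu(x_1)\le\bar\mu(x_0)+\min\{\|g_0\|,1/2\}$, so $\bar\mu(x_1)^2\le3\|g_0\|\le6\|g_1\|$ and $\psi(x_1)=0$. By \eqref{eq:descent}, $f$ decreases by at least $\sigma\gamma^4/2$ in expectation. So \eqref{eq:drift} holds if $C_1C_2\ge2/\sigma$.

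In the remaining cases $\|g_0\|\le\bar\mu(x_0)^2$. As $x_0$ is not $\epsilon$-second-order stationary, $\mu:=-\lmin(\nabla^2f(x_0))$ exceeds $\gamma$. Thus $\bar\mu(x_0)=\mu$ and $\|g_0\|\le\mu^2$.

\emph{Case 2: $\mu>\mu_0$ and $\|g_0\|>c_0$.} Take $N=1$. Then $\psi(x_1)\le\log(1/c_0)$, and $f$ decreases by at least $\sigma c_0^2/2$ in expectation. So \eqref{eq:drift} holds for large $C_2$.

\emph{Case 3: $\mu>\mu_0$ and $\|g_0\|\le c_0$.} Take $N=T_0$. Both $\|x_N-x_0\|$ and $\|g_N\|$ are at most $\mu_0^2/24$. Hence $\mu/2\le\bar\mu(x_N)\le3\mu/2$, and the logarithm in $\psi(x_N)$ is non-negative. Lemma~\ref{lem:strong} gives $\E\psi(x_N)\le\psi(x_0)+\log(9/4)-2\le\psi(x_0)-1$. So \eqref{eq:drift} holds if $C_1\ge T_0$.

Now let $\mu\le\mu_0$, and take $d$ and $S$ from Lemma~\ref{lem:weak}. For any stopping time $N\le S$, \eqref{eq:step} gives $\|x_N-x_0\|\le3d/2+\mu^2\le\mu/2$ and $\|g_N\|\ge3\mu^4\|g_0\|$. Consequently
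\begin{equation}\label{eq:loss}
\bar\mu(x_N)\le\frac{3\mu}2,\qquad\psi(x_N)-\psi(x_0)\le4\log\frac1\mu=\frac{\theta\Lambda}8,\qquad N\le\frac{2\Lambda}{\sigma\gamma}\le\frac{B\theta\Lambda}4,
\end{equation}
provided that $C_1\ge8/(\sigma\theta)$.

\emph{Case 4: $\mu\le\mu_0$ and $d=\eta\nu$.} Take $N=S$. By Lemma~\ref{lem:weak} and \eqref{eq:local},
\[
\E[f(x_0)-f(x_N)]\ge\frac{\theta d^2}{2(T+1)}\ge\frac{\theta\eta^2\nu^3}{4\Lambda}\ge\frac{\theta\sigma^7\gamma^3}{2^{16}\Lambda^3}.
\]
In view of \eqref{eq:loss}, it suffices that $A\ge2^{16}B\Lambda^4/(\sigma^7\gamma^3)$. Since $\Lambda\le(32/\theta)\log(1/\gamma)$, this holds if $C_2\ge2^{36}/(\sigma^7\theta^4)$.

\emph{Case 5: $\mu\le\mu_0$ and $d=\sigma e^\Lambda\|g_0\|/16<\eta\nu$.} Here $\|g_0\|\le\mu e^{-\Lambda}/6$, so $\psi(x_0)\ge\Lambda-\log(1/\mu)\ge\Lambda/2$. Let $N$ be the smaller of $S$ and the first $k$ with $\|g_k\|\ge e^{\Lambda/2}\|g_0\|$. If $\|x_S-x_0\|>d$, then by \eqref{eq:step} and \eqref{eq:params} some $k<S$ has
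\[
\|g_k\|\ge\frac d{T+1}\ge\frac{\sigma\nu}{32\Lambda}e^\Lambda\|g_0\|\ge\mu^3e^\Lambda\|g_0\|\ge e^{\Lambda/2}\|g_0\| .
\]
So, with probability at least $\theta$, we have $\psi(x_N)\le\psi(x_0)+1-\Lambda/2$. Together with \eqref{eq:loss}, this gives
\[
\E\psi(x_N)-\psi(x_0)\le-\theta(\Lambda/2-1)+\theta\Lambda/8\le-\theta\Lambda/4,
\]
and \eqref{eq:drift} follows from the bound on $N$.

Repeat the construction from $x_N$ until it ends at an $\epsilon$-second-order stationary point. By the strong Markov property, \eqref{eq:drift} and $\Psi\ge0$, the expected total length is at most
\[
\Psi(x_0)\le A\Delta+B\log_+(1/\|g_0\|).
\]
Undoing the rescaling gives the stated bound. If $\alpha L\le\mu_0$, Cases 2 and 3 never occur, and the remaining conditions on $C_1$ and $C_2$ are polynomial in $1/\sigma$.
\end{proof}

Some dependence on $\|\nabla f(x_0)\|$ is unavoidable, because the method does not move from a critical point. It is paid only once, however many saddles the run meets.

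\subsection{Slow evasion}

The counterexample in Theorem~\ref{thm:avoid} starts on a hyperplane, so a random initialization would defeat it. However, the relation $\langle u,\Pi v\rangle=0$ is symmetric in $u$ and $v$. The two directions can therefore exchange their stable and unstable roles along a chain of saddles, in the manner of \cite{du,zuo}.

\begin{theorem}\label{thm:slow}
Suppose that $R$ does not do phase retrieval, and fix any $t,m,L,\rho,\Delta>0$. There are $c>0$ and a non-empty open set $\mathcal X\subset\R^n$ with the following property. For every sufficiently small $\epsilon$ there is a smooth $f$ such that, for all $x_0\in\mathcal X$, Assumption~\ref{ass:f} holds, $\|\nabla f(x_0)\|>\epsilon$, and
\[
\Prob\big(\tau_\epsilon\ge\exp(c\epsilon^{-1/4})\big)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
We use \eqref{eq:lift}--\eqref{eq:transfer} with a function $F$ that has $K$ successive saddles on a square spiral.

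\emph{Construction.} Let $b_0=(0,1)$, $b_1=(1,0)$ and $b_{j+1}=-b_{j-1}$. Put $l_j=10j$, $o_1=0$ and $o_{j+1}=o_j+l_jb_j$. For $1\le j\le K$, the $j$th tube consists of the points
\[
\xi=o_j+sb_j+zb_{j-1},\qquad-2<s<l_j+2,\quad|z|<2 .
\]
Non-consecutive tubes are disjoint. Tubes $j$ and $j+1$ meet in the square $|s-l_j|<2$, $|z|<2$, where the coordinates of tube $j+1$ are $(s',z')=(-z,s-l_j)$. On tube $j$ define
\[
F=h_j(s)+\tfrac12\chi_j(s)z^2 .
\]
Here $\chi_j$ is smooth and non-increasing, equal to $8$ for $s\le l_j-3$ and to $-1$ for $s\ge l_j-2$. The function $h_j$ is smooth, with $h_1(0)=0$, $h_{j+1}(0)=h_j(l_j)$, and
\[
h_j'(s)=-s\ \text{ for }|s|\le2,\qquad h_j'(s)=8(s-l_j)\ \text{ for }|s-l_j|\le2,\qquad h_j'\le-1\ \text{ on }[1,l_j-1].
\]
We choose both so that their first three derivatives are bounded on the tube by a universal constant. On the common square, both definitions of $F$ equal $h_j(l_j)+4(s-l_j)^2-z^2/2$.

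Multiply $F$ by a smooth cutoff that is supported in the union of the tubes and equals $1$ within $\ell_\infty$-distance $5/4$ of the spiral. Mollifying an indicator function gives such a cutoff with universal derivative bounds. The result is smooth on $\R^2$, and it and its first three derivatives are $O(K^2)$. Hence $f$ satisfies Assumption~\ref{ass:f} if $\kappa=c_1/K^2$, with $c_1$ small in terms of $L,\rho,\Delta$.

Below, $K$ is large. The iterates will stay in the sets $0<s<l_j$, $|z|\le1$. There $\|\nabla f\|=O(\kappa)\le\sqrt m$, so \eqref{eq:plane} reads
\begin{equation}\label{eq:tube}
s_{k+1}=s_k-a_k\big(h_j'(s_k)+\tfrac12\chi_j'(s_k)z_k^2\big),\qquad z_{k+1}=\big(1-a_k'\chi_j(s_k)\big)z_k .
\end{equation}
Here $(s_k,z_k)$ are the tube coordinates of $\xi_k$. With $\bar a:=\alpha\kappa$, the numbers $a_k,a_k'$ are $\bar a\|R_ku\|^2$ and $\bar a\|R_kv\|^2$, in an order that depends on the parity of $j$.

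\emph{Comparison of the step sizes.} The variable $Z=\|Ru\|^2-2\|Rv\|^2$ satisfies $Z\le1$, $\E Z=-p$ and $\E Z^2\le5p$. Since $e^y\le1+y+y^2$ for $y\le1$, we get $\E e^{Z/5}\le1$. The same holds with $u$ and $v$ exchanged. By the maximal inequality for non-negative supermartingales, each of the bounds
\begin{equation}\label{eq:compare}
\textstyle\sum a_k\le2\sum a_k'+1,\qquad\sum a_k'\le2\sum a_k+1
\end{equation}
holds for all partial sums starting at a given stopping time, except with probability $e^{-1/(5\bar a)}$. Also, both series diverge almost surely.

\emph{One tube.} Suppose that the run enters tube $j$ with $s=e^{-D}$, $D\ge5$, and $-1\le z<0$. By \eqref{eq:tube}, $z$ keeps its sign. Until $s\ge1$ we have $s_{k+1}=(1+a_k)s_k$, so this phase has $\sum a_k\ge D$ and lasts at least $D/\bar a$ steps. By \eqref{eq:compare}, it has $\sum a_k'\ge(D-1)/2$, and so it ends with $|z|\le e^{-4(D-1)}$.

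While $1\le s<l_j-1$, each step increases $s$ by at least $a_k$ and at most $O(\bar a)$. The number $|z|$ does not increase before $s$ reaches $l_j-3$. From then until $s\ge l_j-1$ we have $\sum a_k\le2+\bar a$, so $\sum a_k'\le6$ by \eqref{eq:compare}. Throughout this part, therefore,
\[
0<-z\le e^{10-4D}\le e^{-2D}.
\]
It ends with $l_j-1\le s<l_j$. Thus the run enters tube $j+1$ in a state of the same form, with $D$ at least doubled.

\emph{Conclusion.} Let $\mathcal X$ be the set of $x$ for which $U^Tx\in(0,e^{-5})\times(-1,-1/2)$. We used \eqref{eq:compare} twice per tube. So, except with probability $2Ke^{-1/(5\bar a)}$, the first phase in tube $K$ is reached and lasts at least $2^K$ steps. Until it ends, each iterate has either $0<s<1$, where $\lmin(\nabla^2F)=-1$, or $1\le s<l_j-1$, where $\|\nabla F\|\ge1$. At the starting point $\|\nabla F\|\ge4$.

Choose $K=\lfloor c_2\epsilon^{-1/4}\rfloor$ with $c_2$ so small that $\kappa p>\sqrt{\rho\epsilon}$. For small $\epsilon$ we also have $\kappa\sqrt p>\epsilon$ and $2Ke^{-1/(5\bar a)}\le\epsilon$. By \eqref{eq:transfer}, none of these iterates is $\epsilon$-second-order stationary.
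\end{proof}

Theorems~\ref{thm:fast} and~\ref{thm:slow} leave no intermediate case. Under their common hypotheses, with the other parameters fixed and $\|\nabla f(x_0)\|>\epsilon$, the worst-case value of $\E\tau_\epsilon$ is either $\tilde O(\epsilon^{-2})$ or $\exp(\Omega(\epsilon^{-1/4}))$.

\section{Examples of Restriction Operators}\label{sec:ex}

We now apply the criterion to operators used in practice, scaled so that $\|R\|\le1$.

\subsection{Coordinates, layers and matrices}

If $R$ selects coordinates, as in \cite[Definition 2.1]{simba}, then $\langle e_1,\Pi e_2\rangle=0$ for the standard basis vectors $e_1,e_2$. Theorem~\ref{thm:slow} applies for every $n_\ell$ and all sampling probabilities.

The practical version of Simba treats layers separately and restricts a matrix gradient $G$ to $RG$. When the whole gradient has norm at most $\sqrt m$, all eigenvalues are raised to the floor. The step is then $-\alpha\Pi\nabla f$, where $\Pi$ is block diagonal with one block for each column of each layer. Our counterexamples use only this regime, and we may take $u$ and $v$ in different blocks. Hence, with two layers or two columns, the negative results hold for \emph{every} choice of operators within the layers and every truncation rank.

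\subsection{Dense sketches}

If two fixed columns of $R$ have equal norms almost surely, then the corresponding basis vectors cannot be told apart, and phase retrieval fails. This covers the fine step $R=I$, matrices of random signs, subsampled randomized Hadamard transforms and CountSketch. It also covers the $\pm1$ directions of simultaneous perturbation \cite{spall}, used with exact directional derivatives. Mixing all coordinates is therefore not sufficient.

\subsection{Short lists and sparse operators}

Edidin \cite[Theorem 1.4]{edidin} proved that the orthogonal projections onto $2n-1$ generic subspaces of $\R^n$, of any prescribed dimensions between $1$ and $n-1$, do phase retrieval. Sampling uniformly from one such list, fixed before $f$ is known, therefore gives the conclusions of Theorems~\ref{thm:avoid}(ii) and~\ref{thm:fast}. No list of $2n-2$ or fewer projections does phase retrieval if all have rank one \cite{bce}, or if $n=2^k+1$ \cite[Theorem 1.6]{edidin}. In these cases $2n-1$ is exactly the least number of coarse spaces that gives fast evasion.

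Dense operators are not necessary either. Let $R$ be a single row. With probability $1/2$ take a uniformly chosen $e_i^T$, and otherwise a uniformly chosen $(e_i\pm e_j)^T/\sqrt2$ with $i<j$. For unit $u,v$ and $M=uv^T+vu^T$, averaging over the sign gives
\[
\E|\langle u,\Pi v\rangle|\ge\frac1{4n}\sum_i|M_{ii}|+\frac1{2n^2}\sum_{i<j}|M_{ij}|\ge\frac{\|M\|_F}{4n^2}\ge\frac1{4n^2}.
\]
With $\alpha L=\mu_0$, Theorem~\ref{thm:fast} gives a bound that is polynomial in $n$ as well. Each step reads and changes at most two coordinates.

\section{Conclusions}

Random coarse steps can replace injected noise exactly when the restriction operators do phase retrieval. The operators proposed for Simba do not, although very sparse operators can. Our lower bound concerns the worst case and does not conflict with the experiments of \cite{simba}, which also use momentum and mini-batches.

The positive results leave out momentum and the range $tL/\sqrt m>1/2$, in which the default hyper-parameters of \cite{simba} will usually lie. The constant in Theorem~\ref{thm:fast} is explicit only for small steps, and we have not optimized its dependence on $\sigma$. Whether phase retrieval remains sufficient as the floor $m$ tends to zero with $t$ fixed is open.

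\end{document}
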